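\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tphi}{\tilde\varphi}

\title{Differentially Private Learning with Self-Monitored Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-sample normalization rules such as Auto-S/NSGD and DP-PSAC avoid the choice of a clipping threshold, but their non-convex error bounds contain a term that does not vanish as the dataset grows. We propose Differentially Private Self-Monitored Clipping (DP-SMC), which removes this term in a single run that is given no problem constant. It uses private tests to decide when to raise the threshold and when to pay for a new gradient. Let $\varphi=\sqrt{d\log(1/\delta)}/(N\epsilon)$, and let $\Delta$ be the initial optimality gap. Suppose that the empirical risk is $(L_0,L_1)$-smooth and that per-sample gradients deviate from their mean by at most $\tau_0+\tau_1\|\nabla f\|$. Then DP-SMC outputs a point whose gradient norm is $\mathcal{O}((L_0\Delta)^{1/4}\sqrt{\tau_0\varphi})$ plus lower-order terms that vanish with $\varphi$. The leading term has no logarithmic overhead once $d$ exceeds a squared logarithm. The usual restriction $\tau_1<1$ is not needed, and the same algorithm converges under any moment bound of order above one. We also exhibit a class on which DP-SMC has error $\mathcal{O}(\varphi)$, while full-batch DP-SGD, Auto-S/NSGD and DP-PSAC have worst-case error $\Omega(\sqrt\varphi)$ for every choice of their hyperparameters.
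\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork} limits what a trained model can reveal about one of its training samples. The standard training method, DP-SGD~\cite{abadi}, clips each per-sample gradient at a threshold $C$ and adds Gaussian noise proportional to $C$. A small threshold biases the update and a large one adds unnecessary noise. The right value depends on the private data.

Auto-S/NSGD~\cite{bu,yang} and the DP-PSAC algorithm of Xia et al.~\cite{xia} replace clipping by a normalization with a regularizer $r$. The main result of Xia et al. (their Theorem~2 and Corollary~1) is
\begin{equation}\label{eq:xia}
\E\min_{t}\|\nabla f(x_t)\|\le \mathcal{O}(\sqrt\varphi)+\mathcal{O}(r^{-1/2}),\qquad
\varphi=\frac{\sqrt{d\log(1/\delta)}}{N\epsilon},\quad r\in(0,1].
\end{equation}
This guarantee leaves three problems open.
\begin{itemize}
\item The second term does not decrease with $N$. Clipping avoids it when $C>2\tau_0/(1-\tau_1)$~\cite{yang}, but that requires knowing the gradient noise.
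\item The learning rate is computed from $L_0$, $L_1$ and $\tau_0$, and the bound does not identify which iterate is good.
\item The noise bound must hold for every sample, with $\tau_1<1$. Thus every sample must point downhill whenever the gradient is large.
\end{itemize}

We address all three by letting the algorithm test its own clipping bias. Our contributions are as follows.
\begin{itemize}
\item We propose DP-SMC and prove that it is $(\epsilon,\delta)$-DP on all datasets (Theorem~\ref{thm:dp}).
\item We prove a high-probability bound for its output with no non-vanishing term, for every $\tau_1\ge0$ and every moment order $k>1$ (Theorem~\ref{thm:main}). One setting of its inputs, determined by $(N,d,\epsilon,\delta)$, works for all values of the problem constants once $N$ is large enough (Corollary~\ref{cor:main}).
\item We show that tuning the earlier methods cannot give the same guarantee. When $\tau_0=0$ and $\tau_1=4$, their worst-case exponent of $\varphi$ is at best $1/2$, and ours is $1$ (Proposition~\ref{prop:sep}).
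\end{itemize}

\section{Related work}

The bias of a fixed threshold is well documented~\cite{chenwu,koloskova}. With a threshold chosen from the problem constants, DP-SGD reaches $\mathcal{O}(\sqrt\varphi)$ under the assumptions of Xia et al.~\cite{yang}. It reaches $\mathcal{O}(\varphi^{(k-1)/(2k-1)})$ for smooth risks under a $k$-th moment bound~\cite{das}. A recent analysis of private orthogonalized momentum also gives the order $\sqrt\varphi$~\cite{gaponov}. Lobanov and Koloskova~\cite{lobanov} remove the bias under strong growth, for non-private clipping of batch averages. Faster private rates are known when every individual loss is Lipschitz and smooth~\cite{arora,tran,lowy}. Here, as in~\cite{xia}, only the average loss is smooth.

Several methods reduce the dependence on the threshold. DiceSGD~\cite{dice} removes the bias by error feedback. Its convergence theorem assumes bounded gradients, uses the smoothness and the optimality gap in the learning rate, and ties one threshold to the noise level. Quantile clipping~\cite{andrew} adapts the threshold, and its private analysis in~\cite{shulgin} gives convergence to a neighborhood. Liu and Bu~\cite{liubu} automate the learning rate while keeping a fixed normalization. Private selection~\cite{liutalwar,papernot} can tune DP-SGD at a constant-factor privacy cost. It offers another route to the $\sqrt\varphi$ rate, but it needs many training runs and a candidate set containing good hyperparameters.

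Our algorithm builds on known ideas. The closest is the adaptive gradient descent of Menart et al.~\cite{menart}, which scales the noise to the gradient norm for Lipschitz smooth losses; see also~\cite{leekifer}. Paying for an answer only when the previous one becomes inaccurate goes back to~\cite{hardt}. The sparse vector technique~\cite{dwork} has been used for line search~\cite{chenlee}, for testing the concentration of gradients~\cite{asiliu}, and for finding the scale of a dataset~\cite{dongyi}. Our accounting follows privacy filters~\cite{feldman} and concurrent composition~\cite{lyu}, although we prove directly what we need. What we add is a test of the bias \emph{relative to the gradient scale}, which fires only logarithmically often, and a proof that the outliers it misses are harmless. To our knowledge, this gives the first single-run guarantee under these assumptions that has no non-vanishing term and uses no problem constant.

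\section{Preliminary}

\subsection{Notations and Definitions}

The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $u_+=\max\{u,0\}$. For a dataset $D=(\xi_1,\dots,\xi_N)$ and differentiable losses on $\mathbb{R}^d$, write
\[
f(x)=\frac1N\sum_{i=1}^N f(x,\xi_i),\qquad g_i(x)=\nabla f(x,\xi_i),\qquad \Delta=f(x_0)-\inf f<\infty .
\]
The clipped mean and the excess at level $C\ge0$ are
\[
m_C(x)=\frac1N\sum_i g_i(x)\min\Big\{1,\frac{C}{\|g_i(x)\|}\Big\},\qquad
e_C(x)=\frac1N\sum_i(\|g_i(x)\|-C)_+ ,
\]
where a zero gradient contributes zero. The triangle inequality gives $\|m_C(x)-\nabla f(x)\|\le e_C(x)$.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ by replacing one sample.
\end{definition}

Throughout, $0<\delta\le1/e$ and $0<\epsilon\le\log(1/\delta)$.

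\subsection{Assumptions}

\begin{assumption}[Generalized smoothness]\label{as:smooth}
There are $L_0>0$ and $L_1\ge0$ such that $\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|$ whenever $L_1\|y-x\|\le1$.
\end{assumption}

\begin{assumption}[Affine moment bound]\label{as:noise}
There are $k\in(1,\infty]$ and $\tau_0,\tau_1\ge0$ such that, for all $x$,
\[
\Big(\frac1N\sum_i\|g_i(x)-\nabla f(x)\|^k\Big)^{1/k}\le\tau_0+\tau_1\|\nabla f(x)\|.
\]
For $k=\infty$ the left side is the maximum over $i$. We put $q=k/(k-1)$, with $q=1$ for $k=\infty$.
\end{assumption}

The assumptions of Xia et al. imply these with $k=\infty$ and $\tau_1<1$. The case $k=2$ is the usual affine variance condition.

\subsection{Review: Training with a Fixed Per-Sample Rule}

With full batches, the earlier methods all take the form
\begin{equation}\label{eq:fixed}
x_{t+1}=x_t-\frac\eta N\Big(\sum_i\psi(\|g_i(x_t)\|)\frac{g_i(x_t)}{\|g_i(x_t)\|}+\mathcal N(0,\sigma^2I)\Big)
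\end{equation}
for a function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. After absorbing $C$ into $\eta$, the rules of DP-SGD, Auto-S/NSGD and DP-PSAC are respectively
\begin{equation}\label{eq:rules}
\psi(u)=\min\{1,u/C\},\qquad \psi(u)=\frac u{u+r},\qquad \psi(u)=\frac{u}{u+r/(u+r)} .
\end{equation}
For $T$ iterations, the standard calibration takes $\sigma$ of order $\sqrt{T\log(1/\delta)}/\epsilon$.

\section{Motivation}

\subsection{Fixed Rules Lose Accuracy}

Once a rule saturates, many small gradients can outweigh a few large ones. The following example, in the spirit of~\cite{chenwu,koloskova}, shows that the resulting error is real. Both propositions are proved in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:floor}
Let $d\ge3$, let $3$ divide $N$, and suppose $\psi(a)\ge1/2$. There is an instance with $L_0=1$, $L_1=0$, $\Delta=3a^2/2$ and $k=\infty$ that satisfies Assumption~\ref{as:noise} both with $(\tau_0,\tau_1)=(4a,0)$ and with $(\tau_0,\tau_1)=(0,4)$, and has the following property. For all $\eta,\sigma>0$, with probability at least $1/2$, every iterate of \eqref{eq:fixed} has $\|\nabla f(x_t)\|=a$.
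\end{proposition}

For DP-PSAC, $\psi(a)\ge1/2$ whenever $a\ge\sqrt r$. Its worst-case error is therefore at least $\tau_0/4$ whenever $\tau_0\ge4\sqrt r$, however large $N$ is. Delaying saturation avoids this example but increases the noise, and no compromise is fully satisfactory.

\begin{proposition}\label{prop:sep}
Let $\varphi\le1$, let $3$ divide $N$, and let $d\ge20\log(2T)$ and $\sigma\ge\sqrt{T\log(1/\delta)}/\epsilon$. Take any rule in \eqref{eq:rules}, with any $C,r,\eta>0$. There is an instance with $L_0=1$, $L_1=0$, $\Delta\le1/2$, $k=\infty$, $\tau_0=0$ and $\tau_1=4$ on which, with probability at least $1/2$,
\[
\min_{0\le t\le T}\|\nabla f(x_t)\|\ge\sqrt\varphi/8 .
\]
\end{proposition}

\subsection{Monitoring the Relative Bias}

Let $s$ be the current scale of $\|\nabla f\|$. Descent needs only a gradient estimate whose error is a small fraction of $s$. We therefore clip at $Rs$ and add noise of norm proportional to $s$. The privacy cost of this estimate is proportional to $R^2$ and does not depend on $s$.

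A single ratio $R$ suffices at all scales above the target accuracy. We can thus start from $R=1$ and double it whenever the relative bias becomes visible. There are only logarithmically many doublings, so the test for them can be very accurate. A second test tells us when the current estimate has gone stale. As a result, the privacy cost is governed by the number of changes of direction and is nearly independent of the number of steps.

\section{Self-Monitored Clipping Training}

The inputs are a step length $\eta$, a cap $T$ on the number of queries, and a failure probability $\beta\in(0,1)$. Set $\gamma=1/64$ and
\begin{gather*}
\Lambda=\log\frac{3(T+N\epsilon)}\beta,\qquad \tphi=\frac{\sqrt{(d+\Lambda^2)\log(1/\delta)}}{N\epsilon},\\
b=\frac\gamma{2\Lambda},\qquad \varsigma=\frac\gamma{\sqrt d+\sqrt{2\Lambda}},\qquad
\bar R=\frac{N\epsilon}{2^{11}\Lambda^2},\qquad Q=2^{-24}\tphi^{-2}.
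\end{gather*}
Note that $\Lambda>1$, and that $\tphi\le\sqrt2\,\varphi$ when $d\ge\Lambda^2$.

A \emph{monitor} with threshold $\theta$ is an instance of the AboveThreshold mechanism~\cite{dwork}. At its first query it draws a secret $\zeta\sim\mathrm{Lap}(b)$. For each query value $u$ it draws a fresh $\nu\sim\mathrm{Lap}(b)$. It \emph{fires} if $u+\nu\ge\theta+\zeta$ and is \emph{silent} otherwise. A monitor that has fired is discarded. We measure the relative bias by the bounded statistic
\[
A(x,s,R)=\frac1N\sum_i\Big(\min\Big\{\frac{\|g_i(x)\|}s,\bar R\Big\}-R\Big)_+ .
\]
The call $\textsc{Alarm}(x)$ gives $A(x,s,R)$ to the current \emph{alarm monitor}, whose threshold is $2\gamma$. If it fires, $R$ is doubled and a new alarm monitor is started. Otherwise the same monitor stays in use, even if $x$ or $s$ changes.

\begin{algorithm}[ht]
\caption{DP-SMC}\label{alg:smc}
\textbf{Input}: $x_0$, $\eta$, $T$, $\beta$, $(\epsilon,\delta)$. Jump to the last line as soon as a $(T+1)$-st monitor query would be needed.
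\begin{algorithmic}[1]
\STATE $x\gets x_0$, $R\gets1$, $P\gets0$
\STATE Give $-A(x_0,s,0)$, for $s=1,2,4,\dots$, to an \emph{initial monitor} with threshold $-2\gamma$ until it fires. Keep this $s$ and record $(x,s)$.
\WHILE{$R\le\bar R/2$ and $P+R^2\le Q$}
\IF{$\textsc{Alarm}(x)$ is silent}
\STATE $P\gets P+R^2$; \ $v\gets m_{Rs}(x)+sz$ with $z\sim\mathcal N(0,\varsigma^2I)$
\IF{$\|v\|<s$}
\STATE $s\gets s/2$; \ record $(x,s)$
\ELSE
\STATE Start a new \emph{drift monitor} with threshold $19\gamma$
\REPEAT
\STATE $x\gets x-\eta v/\|v\|$
\UNTIL{$\textsc{Alarm}(x)$ fires or, if it is silent, the drift monitor fires on $\|m_{Rs}(x)-v\|/s$}
\STATE $s\gets\|v\|$
\ENDIF
\ENDIF
\ENDWHILE
\STATE \textbf{Output} the recorded point $\hat x$ with the smallest $s$ (or $x_0$ if nothing was recorded)
\end{algorithmic}
\end{algorithm}

We call one pass of the outer loop a \emph{round}, and one execution of the inner loop a \emph{walk}. Each round asks at least one query, so the algorithm halts. It evaluates $\mathcal{O}(NT)$ per-sample gradients. Table~\ref{tab} compares its guarantee with earlier ones.

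\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Constants used & Setting & Non-vanishing bound\\
\midrule
DP-SGD~\cite{yang} & $L_0,L_1,\tau_0,\tau_1$ & $k=\infty$, $\tau_1<1$ & none\\
NSGD~\cite{yang} & $L_0,L_1,\tau_0$ & $k=\infty$, $\tau_1<1$ & $\mathcal{O}(r^{-1})$\\
DP-PSAC~\cite{xia} & $L_0,L_1,\tau_0$ & $k=\infty$, $\tau_1<1$ & $\mathcal{O}(r^{-1/2})$\\
DiceSGD~\cite{dice} & $L_0,\Delta$, noise level & $L_1=0$, bounded gradients & none\\
DP-SMC (this paper) & none & any $k>1$, any $\tau_1\ge0$ & none\\
\bottomrule
\end{tabular}
\caption{Guarantees for private non-convex optimization when only the average loss is smooth.}\label{tab}
\end{table}

\subsection{Privacy Guarantee of DP-SMC}

Half of the budget pays for the initial monitor and the alarm monitors. The counter $P$ ensures that the other half covers the vectors $v$ and the drift monitors.

\begin{theorem}\label{thm:dp}
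For all $\eta$, $T$ and $\beta$, Algorithm~\ref{alg:smc} is $(\epsilon,\delta)$-DP. No assumption on the losses is required.
\end{theorem}

\subsection{Convergence Guarantee of DP-SMC}

\begin{theorem}\label{thm:main}
There are $c_q,M_q>0$, depending only on $q$, with the following property. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and that
\begin{equation}\label{eq:cond}
L_1\eta\le\frac1{64},\qquad T\ge\max\{60\Lambda,\ \tau_0+(1+\tau_1)\|\nabla f(x_0)\|\},\qquad (1+\tau_1)^q\tphi\Lambda\le c_q .
\end{equation}
Then, with probability at least $1-\beta$,
\[
\|\nabla f(\hat x)\|\le 3M_q\Big(E_0+E_1+L_0\eta+\frac\Delta{\eta T}+\frac1T\Big),
\]
where
\begin{align*}
E_0&=\big(\tau_0^q\tphi\sqrt{L_0\Delta}\big)^{\frac1{q+1}}+\big(\tau_0^q\tphi\sqrt{L_1\Delta}\big)^{\frac2{2q+1}}+\tau_0(\tphi\Lambda)^{\frac1q},\\
E_1&=(1+\tau_1)^q\tphi\sqrt{L_0\Delta}+(1+\tau_1)^{2q}\tphi^2L_1\Delta .
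\end{align*}
\end{theorem}

The privacy errors $E_0$ and $E_1$ do not depend on $\eta$, and they depend on $T$ only through $\Lambda$. So $\eta$ only has to be small and $T$ large, and we can fix both in advance.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with $k=\infty$, and that $\varphi\le1/2$. Take $\eta=\beta=\varphi$ and $T=\lceil\varphi^{-2}\rceil$, so that $\Lambda=\mathcal{O}(\log(N\epsilon))$. If $N$ is large enough for \eqref{eq:cond} to hold, then with probability at least $1-\varphi$,
\[
\|\nabla f(\hat x)\|\le\mathcal{O}\Big((L_0\Delta)^{1/4}\sqrt{\tau_0\tphi}+(L_1\Delta)^{1/3}(\tau_0\tphi)^{2/3}+\Gamma\tphi\Big).
\]
The hidden constant is absolute, and $\Gamma=\tau_0\Lambda+(1+\tau_1)(\sqrt{L_0\Delta}+L_1\Delta)+L_0+\Delta+\|\nabla f(x_0)\|+1$. The same bound holds for $\E\min_t\|\nabla f(x_t)\|$, where the minimum is over all visited points.
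\end{corollary}

\begin{remark}
Corollary~\ref{cor:main} removes the second term of \eqref{eq:xia}. Its condition $L_1\varphi\le1/64$ plays the role of the sample-size condition in~\cite{xia}. On the class of Proposition~\ref{prop:sep} it gives $\mathcal{O}(\varphi)$ for $d\ge\Lambda^2$, against $\Omega(\sqrt\varphi)$ for every tuning of the three fixed rules.
\end{remark}

\begin{remark}
The algorithm does not use $k$. For finite $k$ and $\tau_0>0$, the leading exponent in Theorem~\ref{thm:main} is $1/(q+1)=(k-1)/(2k-1)$. Das et al.~\cite{das} obtain this exponent for smooth risks by tuning to $k$. DP-SMC obtains it for all $k$ at once. If $\tau_0=0$, the exponent is $1$ for every $k$.
\end{remark}

The proof of Theorem~\ref{thm:main} uses the assumptions only through two numbers: a ratio $R_*$ at which clipping is accurate, and a distance $h$ over which the gradient changes little.

\begin{lemma}\label{lem:master}
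Let $\alpha\ge1/T$, $R_*\ge1$ and $h\ge\eta$, and put $H(x)=\max\{\alpha,\|\nabla f(x)\|\}$. Suppose that
\begin{enumerate}
\item[\rm(C1)] $e_{R_*H(x)}(x)\le H(x)/512$ for all $x$;
\item[\rm(C2)] $\|\nabla f(y)-\nabla f(x)\|\le H(x)/32$ whenever $\|y-x\|\le h$;
\item[\rm(C3)] $R_*\tphi\big(\sqrt{\Delta/(\alpha h)}+\Lambda\big)\le2^{-18}$;
\item[\rm(C4)] $T\ge\frac1N\sum_i\|g_i(x_0)\|$ and $T>27\Lambda+10\Delta/(\eta\alpha)$.
\end{enumerate}
Then $\|\nabla f(\hat x)\|\le3\alpha$ with probability at least $1-\beta$.
\end{lemma}

The main difficulty is that a private test cannot see a few arbitrarily large gradients. However, a silent alarm limits how many such gradients there are, and (C1) then limits their total contribution (Lemma~\ref{lem:bias}). This makes every recorded pair a valid bound on the gradient norm (Lemma~\ref{lem:record}). While $s\ge\alpha$, the ratio stays below $8R_*$, and each walk ended by the drift monitor lowers $f$ by at least $\alpha h/2$ (Lemma~\ref{lem:round}). The budget therefore cannot run out before a scale below $\alpha$ is recorded. Full proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

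\section{Conclusion}

DP-SMC removes the non-vanishing term of per-sample normalization without using any problem constant. It covers heavy-tailed gradients and arbitrary $\tau_1$, and it is polynomially more accurate than the three fixed rules on a class with $\tau_0=0$.

The result has limits. For $\tau_0>0$ and $k=\infty$, the exponent $1/2$ equals that of tuned DP-SGD, and we do not prove minimax optimality. For $d<\Lambda^2$ there is a logarithmic loss. The algorithm uses full batches, its constants are not optimized, and we report no experiments. A mini-batch version of the two monitors is a natural next step.

\appendix

\section{Prerequisite Lemmas}\label{app:lemmas}

The first lemma is the standard analysis of AboveThreshold~\cite{dwork}, with our noise scales.

\begin{lemma}\label{lem:at}
Let $(u_j)$ and $(u'_j)$ be sequences of query values with $|u_j-u'_j|\le S$. The probabilities that a monitor gives any specified string of answers on the two sequences are within a factor $e^{3S/b}$ of each other.
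\end{lemma}

\begin{proof}
Shift $\zeta$ by $S$. If the string ends in a firing, also shift the last $\nu$ by $2S$. This maps the noise values that produce the string on $(u_j)$ into those that produce it on $(u'_j)$, and it changes their density by a factor of at most $e^{3S/b}$. The reverse bound follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:event}
With probability at least $1-\beta$, the following event $\mathcal E$ holds. Every Gaussian vector drawn has $\|z\|\le\gamma$. Every monitor with threshold $\theta$ is silent only on values $u<\theta+\gamma$ and fires only on values $u\ge\theta-\gamma$.
\end{lemma}

\begin{proof}
The algorithm draws at most $T$ variables of each of the types $\zeta$, $\nu$ and $z$. A Laplace variable exceeds $b\Lambda=\gamma/2$ in absolute value with probability $e^{-\Lambda}$. By Gaussian concentration, $\|z\|>\varsigma(\sqrt d+\sqrt{2\Lambda})=\gamma$ has probability at most $e^{-\Lambda}$. A union bound gives failure probability at most $3Te^{-\Lambda}\le\beta$.
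\end{proof}

For the rest of this appendix we assume the hypotheses of Lemma~\ref{lem:master} and write $G(x)=\|\nabla f(x)\|$. Since $\tphi\ge\Lambda/(N\epsilon)$, condition (C3) implies
\begin{equation}\label{eq:Rbar}
R_*\le2^{-18}N\epsilon/\Lambda^2=\bar R/128 .
\end{equation}
In terms of $\gamma$, the right sides of (C1) and (C2) are $\gamma H(x)/8$ and $2\gamma H(x)$.

\begin{lemma}\label{lem:bias}
Let $s>0$ and $0\le R\le\bar R/2$.
\begin{enumerate}
\item[\rm(a)] If $A(x,s,R)\le3\gamma$, then $\|m_{Rs}(x)-\nabla f(x)\|\le3\gamma s+\gamma H(x)/4$.
\item[\rm(b)] If $H(x)\le4s$ and $R\ge4R_*$, then $A(x,s,R)\le\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress the argument $x$. By the definitions, $sA=e_{Rs}-e_{\bar Rs}$.

(a) Let $I=\{i:\|g_i\|>\bar Rs\}$. Each $i\in I$ contributes $\bar R-R\ge\bar R/2$ to $NA$, so $|I|/N\le6\gamma/\bar R$. Using $\|g_i\|\le R_*H+(\|g_i\|-R_*H)_+$, (C1) and \eqref{eq:Rbar}, we get
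\[
e_{\bar Rs}\le\frac1N\sum_{i\in I}\|g_i\|\le\frac{6\gamma R_*}{\bar R}H+\frac{\gamma H}8\le\frac{\gamma H}4 .
\]
Hence $\|m_{Rs}-\nabla f\|\le e_{Rs}=sA+e_{\bar Rs}\le3\gamma s+\gamma H/4$.

(b) Here $Rs\ge R_*H$, so $sA\le e_{Rs}\le e_{R_*H}\le\gamma H/8\le\gamma s/2$.
\end{proof}

\begin{lemma}\label{lem:record}
On $\mathcal E$, every recorded pair $(x,s)$ satisfies $G(x)\le3\max\{s,\alpha\}$.
\end{lemma}

\begin{proof}
When the initial monitor fires, $A(x_0,s,0)\le3\gamma$. Since $m_0=0$, Lemma~\ref{lem:bias}(a) gives $G(x_0)\le3\gamma s+\gamma H(x_0)/4$.

Any other pair is recorded after a silent alarm at scale $2s$, with $\|v\|<2s$. The noise in $v$ has norm at most $2\gamma s$, so Lemma~\ref{lem:bias}(a) gives
\[
G(x)\le2s+2\gamma s+6\gamma s+\gamma H(x)/4 .
\]
In both cases $G(x)\le\frac{17}8s+H(x)/256$. If $G(x)>\alpha$, then $H(x)=G(x)$ and so $G(x)\le3s$.
\end{proof}

Lemma~\ref{lem:record} holds even for $s<\alpha$. It therefore protects the output if the algorithm continues past the target accuracy.

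\begin{lemma}\label{lem:round}
On $\mathcal E$, consider a round that starts at $(x,s)$ with $s\ge\alpha$ and $G(x)\le3s$.
\begin{enumerate}
\item[\rm(a)] The alarm can fire in this round only if $R<4R_*$.
\item[\rm(b)] Each step of a walk lowers $f$ by at least $\eta\alpha/2$.
\item[\rm(c)] A walk ended by the drift monitor has total length greater than $h$.
\item[\rm(d)] A completed walk ends at a pair $(x',s')$ with $s\le s'\le4s$ and $G(x')\le3s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
At any point $y$ with $H(y)\le4s$ where the alarm is silent, Lemma~\ref{lem:bias}(a) gives
\begin{equation}\label{eq:acc}
\|m_{Rs}(y)-\nabla f(y)\|\le4\gamma s .
\end{equation}
Suppose a walk takes place. Applying \eqref{eq:acc} at $x$ gives $\|v-\nabla f(x)\|\le5\gamma s$, and so $s\le\|v\|\le(3+5\gamma)s$.

Let $y_j=x-j\eta v/\|v\|$. We show by induction that every $y_j$ from which a step is taken satisfies
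\begin{equation}\label{eq:good}
\|\nabla f(y_j)-v\|\le24\gamma s .
\end{equation}
This holds for $j=0$. If it holds for $j$, then $H(y_j)\le(3+29\gamma)s\le4s$. By (C2) and $\eta\le h$, every $y$ on the segment $[y_j,y_{j+1}]$ satisfies
\begin{equation}\label{eq:seg}
\|\nabla f(y)-v\|\le24\gamma s+8\gamma s=s/2 .
\end{equation}
In particular $H(y_{j+1})\le\|v\|+s/2\le4s$. If the walk continues from $y_{j+1}$, both monitors were silent there. Then $\|m_{Rs}(y_{j+1})-v\|<20\gamma s$, which together with \eqref{eq:acc} gives \eqref{eq:good} for $j+1$.

(a) Every alarm query in the round is at a point with $H\le4s$. Firing requires $A\ge\gamma$, which Lemma~\ref{lem:bias}(b) excludes when $R\ge4R_*$.

(b) By \eqref{eq:seg}, $\langle\nabla f(y),v/\|v\|\rangle\ge\|v\|-s/2\ge\alpha/2$ on each segment. Apply the mean value theorem.

(c) Suppose the drift monitor is queried at $y_j$ with $j\eta\le h$. The alarm was silent at $y_j$, so
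\[
\|m_{Rs}(y_j)-v\|\le\|m_{Rs}(y_j)-\nabla f(y_j)\|+\|\nabla f(y_j)-\nabla f(x)\|+\|\nabla f(x)-v\|\le(4+8+5)\gamma s .
\]
Firing requires a query value of at least $18\gamma$, so the monitor is silent.

(d) We have $s'=\|v\|\in[s,4s]$, and \eqref{eq:seg} gives $G(x')\le s'+s/2\le3s'$.
\end{proof}

\section{Detailed Proofs for Results in the Main Paper}\label{app:proofs}

\subsection{The proof of Theorem~\ref{thm:dp}}

We use three facts from~\cite{bun} about $\rho$-zCDP, which means that the R\'enyi divergence of order $1+\lambda$ between adjacent outputs is at most $(1+\lambda)\rho$ for all $\lambda>0$. Adding $\mathcal N(0,\varsigma^2I)$ to a statistic of $\ell_2$ sensitivity $S$ is $S^2/(2\varsigma^2)$-zCDP. An $(\epsilon_0,0)$-DP mechanism is $\epsilon_0^2/2$-zCDP. The parameters add under adaptive composition.

\begin{proof}
Fix adjacent datasets $D,D'$. We prove privacy for a larger output. When a walk starts at $x$, let its drift monitor process the points $x-j\eta v/\|v\|$, $j=1,\dots,T$, in advance. Let $n$ be the index at which it fires, with $n=\infty$ if it never does. The algorithm reads only a prefix of these answers, and only the answers it reads count toward the cap. Its behavior is thus unchanged.

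The transcript $\omega$ lists, in order, the answers of the initial and alarm monitors and the pairs $(v_j,n_j)$ for all releases $j$. Here $n_j$ is blank if no walk follows. Every value of $x,s,R,P$, and the output, is a function of $\omega$. Different monitors and releases use independent noise, so the density of $\omega$ factors as
\[
p_D(\omega)=\pi_D(\omega)\prod_jp_{D,j}(v_j,n_j\mid\text{past}).
\]
The factor $\pi_D(\omega)$ is the product, over the initial and alarm monitors, of the probability of that monitor's answer string on the query values determined by $\omega$ and $D$.

\emph{The first factor.} Alarm monitors are queried only when $R$ is a power of two with $1\le R\le\bar R/2$. Including the initial monitor, there are at most $\max\{1,1+\log_2\bar R\}\le2\Lambda$ monitors. The statistic $A$ has sensitivity at most $\bar R/N$. By Lemma~\ref{lem:at}, for every $\omega$,
\[
\log\frac{\pi_D(\omega)}{\pi_{D'}(\omega)}\le2\Lambda\cdot\frac{3\bar R}{Nb}=\frac{3\epsilon}8 .
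\]

\emph{The remaining factors.} Let $R_j$ be the ratio at release $j$, which is determined by the past. Both $m_{R_js}/s$ and the drift queries have sensitivity at most $2R_j/N$. Given the past, the pair $(v_j,n_j)$ is therefore $\rho_j$-zCDP, where
\[
\rho_j=\frac{2R_j^2}{N^2\varsigma^2}+\frac12\Big(\frac{6R_j}{Nb}\Big)^2
\le\frac{R_j^2(4d+8\Lambda+72\Lambda^2)}{\gamma^2N^2}\le\frac{80R_j^2(d+\Lambda^2)}{\gamma^2N^2}.
\]
The loop condition enforces $\sum_jR_j^2\le Q$. Hence, on every transcript,
\[
\sum_j\rho_j\le\frac{80}{2^{12}}\cdot\frac{\epsilon^2}{\log(1/\delta)}\le\rho:=\frac{\epsilon^2}{36\log(1/\delta)} .
\]
Put $\ell_j=\log(p_{D,j}/p_{D',j})$. Then $\E_D[e^{\lambda\ell_j}\mid\text{past}]\le e^{\lambda(\lambda+1)\rho_j}$. The partial products of $e^{\lambda\ell_j-\lambda(\lambda+1)\rho_j}$ thus form a supermartingale, and $\E_De^{\lambda\sum_j\ell_j}\le e^{\lambda(\lambda+1)\rho}$. Apply Markov's inequality with $\lambda=\sqrt{\log(1/\delta)/\rho}$. With probability at least $1-\delta$ under $D$,
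\[
\sum_j\ell_j\le\rho+2\sqrt{\rho\log(1/\delta)}\le\frac\epsilon{36}+\frac\epsilon3<\frac\epsilon2 .
\]
So $p_D(\omega)\le e^\epsilon p_{D'}(\omega)$ outside a set of $D$-probability at most $\delta$. This proves the theorem.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:master}}

\begin{proof}
We work on $\mathcal E$. The initial monitor is silent only if $\gamma<A(x_0,s,0)\le T/s$, where the second inequality uses (C4). It therefore fires at some $s_0\le128T$, after at most $8+\log_2T\le10\Lambda<T$ queries.

By Lemma~\ref{lem:record}, it suffices to show that some recorded scale is below $\alpha$. Suppose that none is. Induction using Lemmas~\ref{lem:record} and~\ref{lem:round}(d) then shows that every round starts with $s\ge\alpha$ and $G(x)\le3s$. Lemma~\ref{lem:round} thus applies to every round. We rule out each of the three reasons for halting.

\emph{The ratio.} By Lemma~\ref{lem:round}(a), $R<8R_*$ throughout. By \eqref{eq:Rbar}, $R$ never exceeds $\bar R/2$. The number $n_a$ of alarms that fire is at most $\log_2\bar R\le2\Lambda$.

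\emph{The cap.} By Lemma~\ref{lem:round}(b), the total number of steps is at most $2\Delta/(\eta\alpha)$. By parts (b) and (c), the number $n_w$ of walks ended by the drift monitor is at most $2\Delta/(\alpha h)$.

There are at most $n_w+n_a$ completed walks, and each multiplies $s$ by at most $4$. Since $s\ge\alpha\ge1/T$ throughout, the number of halvings is at most
\[
2(n_w+n_a)+\log_2(128T^2)\le2(n_w+n_a)+10\Lambda .
\]
Every completed round ends with an alarm, a firing of the drift monitor, or a halving. The number $K$ of rounds, including a possibly incomplete last one, therefore satisfies
\[
K\le3(n_w+n_a)+10\Lambda+1\le\frac{6\Delta}{\alpha h}+17\Lambda .
\]
Each round asks one query at its start and at most two per step. As $h\ge\eta$, the total number of queries is at most
\[
10\Lambda+K+\frac{4\Delta}{\eta\alpha}\le27\Lambda+\frac{10\Delta}{\eta\alpha}<T .
\]
So the cap is not reached.

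\emph{The budget.} At every test of the loop condition, (C3) and $\Lambda>1$ give
\[
P+R^2\le64R_*^2(K+1)\le2^{11}R_*^2\Big(\frac\Delta{\alpha h}+\Lambda\Big)\le2^{-25}\tphi^{-2}<Q .
\]

The algorithm halts for none of the three reasons, which is a contradiction. Hence $G(\hat x)\le3\alpha$ on $\mathcal E$, and Lemma~\ref{lem:event} completes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
For $M_q\ge64$ to be chosen below, set
\begin{gather*}
\alpha=M_q\Big(E_0+E_1+L_0\eta+\frac\Delta{\eta T}+\frac1T\Big),\qquad \kappa=1+\tau_1+\frac{\tau_0}\alpha,\\
R_*=512^{q-1}\kappa^q,\qquad h=\frac\alpha{32(L_0+L_1\alpha)} .
\end{gather*}
Clearly $\alpha\ge1/T$ and $R_*\ge1$. The bounds $\alpha\ge64L_0\eta$ and $L_1\eta\le1/64$ give $h\ge\eta$. We verify the four conditions of Lemma~\ref{lem:master}.

(C1) By Minkowski's inequality, $(\frac1N\sum_i\|g_i(x)\|^k)^{1/k}\le\tau_0+(1+\tau_1)\|\nabla f(x)\|\le\kappa H(x)$. If $k=\infty$, then $R_*=\kappa$ and the excess is zero. Otherwise, $(u-C)_+\le u^k/C^{k-1}$ gives
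\[
e_{R_*H(x)}(x)\le\kappa^kH(x)/R_*^{k-1}=H(x)/512 .
\]

(C2) We have $L_1h\le1$ and $(L_0+L_1\|\nabla f(x)\|)h\le(L_0/\alpha+L_1)H(x)h=H(x)/32$. Apply Assumption~\ref{as:smooth}.

(C3) The left side of (C3) is at most
\[
\sqrt{32}\cdot1024^{q-1}\,\tphi\Big((1+\tau_1)^q+\frac{\tau_0^q}{\alpha^q}\Big)\Big(\frac{\sqrt{L_0\Delta}}\alpha+\sqrt{\frac{L_1\Delta}\alpha}+\Lambda\Big).
\]
Apart from the numerical prefactor, this expands into six terms. The term $(1+\tau_1)^q\tphi\Lambda$ is at most $c_q$. The other five are
\[
\frac{\tau_0^q\tphi\sqrt{L_0\Delta}}{\alpha^{q+1}},\quad
\frac{\tau_0^q\tphi\sqrt{L_1\Delta}}{\alpha^{q+1/2}},\quad
\frac{\tau_0^q\tphi\Lambda}{\alpha^q},\quad
\frac{(1+\tau_1)^q\tphi\sqrt{L_0\Delta}}\alpha,\quad
\frac{(1+\tau_1)^q\tphi\sqrt{L_1\Delta}}{\alpha^{1/2}} .
\]
They correspond, in order, to the five summands of $E_0+E_1$, and each is at most $M_q^{-1/2}$. Thus (C3) holds once $c_q$ and $M_q$ are chosen so that $\sqrt{32}\cdot1024^{q-1}(c_q+5M_q^{-1/2})\le2^{-18}$.

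(C4) The first inequality follows from Assumption~\ref{as:noise} and \eqref{eq:cond}. For the second, $27\Lambda<T/2$ and $10\Delta/(\eta\alpha)\le10T/M_q<T/2$.

Lemma~\ref{lem:master} now gives $\|\nabla f(\hat x)\|\le3\alpha$ with probability at least $1-\beta$.
\end{proof}

\subsection{The proof of Corollary~\ref{cor:main}}

\begin{proof}
Since $2\le1/\varphi\le N\epsilon$, we have $\Lambda=\mathcal{O}(\log(N\epsilon))$. Apply Theorem~\ref{thm:main} with $q=1$. The chosen inputs give $L_0\eta+\Delta/(\eta T)+1/T\le(L_0+\Delta+1)\varphi$. Also $\varphi\le\tphi$, and $(1+\tau_1)\tphi\le1$ by \eqref{eq:cond}. Hence every term other than the first two of $E_0$ is at most $\Gamma\tphi$.

The minimum over visited points is always at most $\|\nabla f(x_0)\|$. The failure event therefore adds at most $\varphi\|\nabla f(x_0)\|\le\Gamma\tphi$ to its expectation.
\end{proof}

\section{Examples for Fixed Per-Sample Rules}\label{app:fixed}

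\subsection{The proof of Proposition~\ref{prop:floor}}

\begin{proof}
Let $f(x)=\|x\|^2/2$ for $\|x\|\le a$ and $f(x)=a\|x\|-a^2/2$ otherwise. Take $\|x_0\|=2a$. Give two thirds of the samples the loss $-f$ and the rest the loss $5f$. The average is $f$, which is $1$-smooth, and $\Delta=3a^2/2$. Every gradient deviates from the mean by at most $4\|\nabla f\|\le4a$. So both forms of Assumption~\ref{as:noise} hold.

When $\|x_t\|>a$, the deterministic part of \eqref{eq:fixed} moves $x_t$ to
\[
x_t+\frac\eta3\big(2\psi(a)-\psi(5a)\big)\frac{x_t}{\|x_t\|}.
\]
This does not decrease the norm, because $2\psi(a)\ge1\ge\psi(5a)$. For $d\ge3$, the function $U(x)=\min\{1,a/\|x\|\}$ is superharmonic, so adding isotropic Gaussian noise does not increase its expectation. Therefore $U(x_t)$, stopped at the first entry into the ball $\{\|x\|\le a\}$, is a bounded supermartingale. The probability of ever entering the ball is at most $U(x_0)=1/2$. Outside the ball, $\|\nabla f\|=a$.
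\end{proof}

\subsection{The proof of Proposition~\ref{prop:sep}}

\begin{proof}
The hypothesis on $d$ implies $d\ge14$. If $\psi(1/2)\ge1/2$, apply Proposition~\ref{prop:floor} with $a=1/2$. Otherwise $C>1$ for clipping, or $r>1/2$ for the other two rules. In each case $\psi(u)\le2u$ for all $u\ge0$.

Give every sample the loss $f(x)=\mu\|x\|^2/2$, where $\mu\in(0,1]$ is chosen below, and take $\|x_0\|=\mu^{-1/2}$. This instance belongs to the stated class. The deterministic part of \eqref{eq:fixed} sends $x_t$ to a point of norm at least $w\|x_t\|$, where $w=(1-2\eta\mu)_+$.

For isotropic Gaussian $Z$, the law of $\|y+Z\|$ depends only on $\|y\|$ and is stochastically increasing in it. By induction, $\|x_t\|$ stochastically dominates $\|x'_t\|$, where
\[
x'_0=x_0,\qquad x'_{t+1}=wx'_t+\mathcal N(0,\eta^2\sigma^2I/N^2).
\]
Put $V_t=\E\|x'_t\|^2$. Since $d\sigma^2/N^2\ge T\varphi^2$, we have $V_{t+1}\ge w^2V_t+\eta^2T\varphi^2$. We choose $\mu$ so that $\mu^2V_t\ge\varphi/16$ for all $t\le T$.
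\begin{itemize}
\item If $\eta T\ge1/\varphi$, take $\mu=1$. Then $V_0=1$, $w^2\ge1-4\eta$ and $\eta^2T\varphi^2\ge\eta\varphi$. Induction gives $V_t\ge\varphi/4$.
\item If $\eta T<1/\varphi$, take $\mu=\varphi/4$. Then $w^t\ge1-2\eta\mu T\ge1/2$, so $\mu^2V_t\ge\mu/4=\varphi/16$.
\end{itemize}

The vector $x'_t$ is Gaussian with isotropic covariance, and its coordinate variance is at most $V_t/d$. The Gaussian Poincar\'e inequality gives $\E\|x'_t\|\ge\sqrt{(1-1/d)V_t}\ge0.9\sqrt{V_t}$. Gaussian concentration then gives
\[
\Pr\big[\|x'_t\|<\sqrt{V_t}/2\big]\le e^{-0.08d}\le e^{-d/20}.
\]
Take a union bound over $t=1,\dots,T$, and note that $\|\nabla f(x_0)\|=\sqrt\mu\ge\sqrt\varphi/2$. With probability at least $1-Te^{-d/20}\ge1/2$, every iterate satisfies $\|\nabla f(x_t)\|=\mu\|x_t\|\ge\sqrt\varphi/8$.
\end{proof}

\end{document}
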